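# The Order of Convergence of Benson's Penalty over Joint Numerical Ranges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty method of Dauer and Fosnaugh maximizes a function over the efficient set of $k$ linear criteria. It is studied here on convex hulls of finitely many joint numerical ranges of $d\times d$ Hermitian matrices, which for $d=1$ are the polytopes. If the efficient set is closed and the objective is Lipschitz, the error at penalty parameter $\lambda$ is $O(\lambda^{-1/(N-1)})$, where $N=O_k(d^k)$ depends on neither the dimension nor the number of ranges. For every fixed $k\ge2$, examples with a linear objective show that the order $d^k$ cannot be improved. If the efficient set is not closed, the method can converge to the wrong value, already for $k=3$ and $d=2$.

**Key words:** Efficient set, penalty function, error bound, joint numerical range, Łojasiewicz exponent.

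## 1. Introduction and Preliminaries

A decision maker with several linear criteria generally faces a whole set of efficient alternatives. One way to choose among them is to maximize a further function $\varphi$. Since the efficient set is nonconvex and is given only implicitly, it is attractive to replace it by a penalty term. One then needs to know how large the penalty must be.

The problem goes back to Philip [1] and Benson [2]. Dauer and Fosnaugh [3] use Benson's function $g$ as the penalty. They prove exactness when the feasible set is a polytope and $\varphi$ is convex, and also when $\varphi$ is a linear combination of the criteria. For other compact convex sets they prove convergence, without a rate, provided $g$ is continuous. In their example on a ball the error has order $1/\lambda$. Error bounds for the polyhedral case are developed in [4].

For nonpolyhedral problems, Tanabe, Fukuda and Yamashita [5] bound the distance to the efficient set by merit functions under hypotheses such as strong convexity. Chen et al. [6] derive penalty estimates for subanalytic data from a Hölder error bound whose exponent is in general unspecified. The general explicit exponents of Basu and Mohammad-Nezhad [7] are exponential in the number of variables, and those of Dinh and Pham [8] for eigenvalue inequalities are exponential in the matrix size. Sturm's bound [9] for semidefinite systems concerns a single convex set, whereas an efficient set is usually a union of infinitely many faces.

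Here the order of the exponent is determined for a class of sets which contains both the polytopes and the ball. Section 2 identifies the limit of the penalized values. Section 3 solves two auxiliary problems about matrices. In Section 4 a family of slowly converging examples is constructed and a matching upper bound is proved. Consequences for computation are drawn in Section 5.

Several known ideas are used. Failures of inverse continuity for the numerical range, and their relation to tangent eigenvalue curves, are studied in [10, 11]. The upper bound adapts the comparison with a curve of worst points used in [12, 13]. The examples combine the Helton–Vinnikov theorem [14] with the familiar chain of equations $s_{j+1}=s_j^{\,r}$ (see [7, Example 1]).

Let $X\subset R^n$ be nonempty, compact and convex, and let $C$ be a $k\times n$ matrix with rows $c_i$. A point $x\in X$ is *efficient* if no $w\in X$ has $Cw\ge Cx$ and $Cw\ne Cx$. Let $E$ be the set of efficient points and let $e=(1,\dots,1)^T$. Benson's function is

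$$g(x)=\max\{e^TC(w-x):\ w\in X,\ Cw\ge Cx\}. \tag{1.1}$$

For a continuous function $\varphi$ on $X$, consider

$$(P)\qquad t^*=\sup \varphi(x)\quad\text{subject to}\quad x\in E,$$

$$(P\lambda)\qquad f(\lambda)=\sup\ \varphi(x)-\lambda g(x)\quad\text{subject to}\quad x\in X.$$

DEFINITION 1.1. The (convex) *joint numerical range* of Hermitian matrices $B_1,\dots,B_n$ of the same size is

$$\{(\operatorname{tr}B_1\rho,\dots,\operatorname{tr}B_n\rho):\ \rho\succeq0,\ \operatorname{tr}\rho=1\}.$$

A set $X\subset R^n$ has *order at most $d$* if it is the convex hull of finitely many joint numerical ranges of matrices of size at most $d$.

The sets of order 1 are the polytopes. The sets of order at most 2 are the convex hulls of finitely many ellipsoids of dimension at most three. The set of $d\times d$ positive semidefinite matrices of trace one has order at most $d$.

Suppose that $X$ has order at most $d$ and that $E$ is closed. It is shown below that, for Lipschitz $\varphi$,

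$$\operatorname{dist}(x,E)\le K g(x)^{1/N},\qquad f(\lambda)-t^*=O(\lambda^{-1/(N-1)}),\qquad N=4\big(16(k+1)^2d\big)^k .$$

Conversely, if $k\ge2$ and $d\ge2(k-1)$, then neither estimate holds in general for any $N$ smaller than

$$\frac18\Big(\frac{d}{k-1}\Big)^k ,$$

even when $\varphi$ is linear and $g$ is continuous. For $k=1$, by contrast, $N=2$ suffices for every $d$.

The letters $c$ and $K$ denote positive constants which may depend on the data and may change from line to line. Matrices carry the Frobenius norm.

## 2. Benson's Function and the Limit of the Penalized Values

In this section a dual formula for $g$ is recorded and the limit of $f(\lambda)$ is found. The following facts are taken from [3, Section 2]. The function $g$ is nonnegative and concave, and its zero set in $X$ is $E$. Every maximizer $w$ in (1.1) is efficient. Finally, $g$ is continuous at each efficient point, and at each $x$ such that $Cw>Cx$ in every component for some $w\in X$.

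PROPOSITION 2.1. *For all $x\in X$,*

$$g(x)=\inf_{p\ge e}\ \max_{w\in X}\ p^TC(w-x).$$

*Proof.* The infimum of $p^TC(w-x)$ over $p\ge e$ is $e^TC(w-x)$ if $Cw\ge Cx$, and is $-\infty$ otherwise. Since $X$ is compact and convex, the minimax theorem [15] permits the two operations to be interchanged. □

Let $Z$ be the set of limits of sequences $x_j\in X$ with $g(x_j)\to0$. It is compact and contains $E$.

PROPOSITION 2.2. *As $\lambda\to\infty$, $f(\lambda)$ decreases to $\max_Z\varphi$. If $E$ is closed, then $Z=E$. The set $E$ is closed if $g$ is continuous on $X$ or if $k\le2$.*

*Proof.* Clearly $f$ is nonincreasing and $f(\lambda)\ge\max_Z\varphi$. Choose $x_j$ with $\varphi(x_j)-jg(x_j)\ge f(j)-1/j$. Then $g(x_j)\to0$, so a cluster point $z$ lies in $Z$, and $\varphi(z)\ge\lim f(j)$.

Let $E$ be closed, $x_j\to z$ and $g(x_j)\to0$. The maximizers $w_j\in E$ in (1.1) satisfy $Cw_j-Cx_j\to0$. Hence $Cz=Cw$ for some $w\in E$, and so $z\in E$.

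Closedness is immediate if $g$ is continuous or $k=1$. For $k=2$, let $a\in CX$ maximize the second coordinate and then the first, and define $b$ with the order reversed. Let $\Gamma$ be the closed set of $y\in CX$ which satisfy $y_1\ge a_1$ and $y_2\ge b_2$ and cannot be improved strictly in both coordinates. Every efficient outcome lies in $\Gamma$. Suppose that $y\in\Gamma$ is dominated by $y'$, say with $y_1'>y_1$ and $y_2'=y_2$. Then $y_1'>a_1$, so $y_2<a_2$. A short step from $y'$ toward $a$ improves both coordinates of $y$, a contradiction. Thus $CE=\Gamma$ and $E$ is closed. □

The next example shows that the continuity hypothesis in [3, Corollary 4.2] cannot simply be dropped. Its outcome set is the cone over a disc, the standard example of a nonclosed efficient set (cf. [16]).

EXAMPLE 2.1. Let $X\subset R^4$ be the convex hull of the point $(1,0,1,0)$, the circle $(\cos\theta,\sin\theta,0,0)$ and the ellipse

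$$x(\theta)=(y(\theta),0,1),\qquad y(\theta)=\Big(\frac{1+\cos\theta}{2},\ \frac{\sin\theta}{\sqrt2}\Big).$$

This set has order at most 2. Let $Cx=(x_1+x_2,\ x_1-x_2,\ x_3)^T$ and $\varphi(x)=x_4$. Note that

$$|y(\theta)|^2=1-\tfrac14(1-\cos\theta)^2. \tag{2.1}$$

Hence each point of the filled ellipse is dominated, either by a point of the disc or by $(1,0,1,0)$. It follows that every point of $X$ with $x_4>0$ is dominated, so $t^*=0$.

For small $\theta\ne0$ let $b=y(\theta)/|y(\theta)|$ and $p=\big(\frac{b_1+b_2}{2},\frac{b_1-b_2}{2},1-b_1\big)^T$. Then $p^TCw\le1$ on $X$ and $p^TCx(\theta)=|y(\theta)|$. The smallest entry of $p$ is $1-b_1\ge c\theta^2$. By Proposition 2.1 and (2.1),

$$g(x(\theta))\le\frac{1-|y(\theta)|}{1-b_1}=O(\theta^2).$$

Therefore $f(\lambda)=1$ for every $\lambda>0$.

*Remark 2.1.* If $X$ has order at most $d$, then $X=\Pi(\mathcal D)$. Here $\Pi$ is linear, and $\mathcal D$ consists of the positive semidefinite matrices of trace one with a fixed block diagonal pattern, each block having size at most $d$. Write $c_i\Pi\rho=\operatorname{tr}A_i\rho$, where $A_i$ is Hermitian and has the same pattern. Let $A(p)=\sum p_iA_i$ and let $h(p)$ be its largest eigenvalue. Proposition 2.1 becomes

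$$g(\Pi\rho)=\inf_{p\ge e}\ \big[h(p)-\operatorname{tr}A(p)\rho\big]. \tag{2.2}$$

## 3. Auxiliary Problems

Two problems about matrices are treated in this section. The first is to send a parameter to infinity while changing a resolvent as little as possible. The second is to construct linear matrix inequalities whose boundaries have very high contact.

Standard properties of semialgebraic sets are used freely [17, 18]. A semialgebraic family of nonempty sets has a semialgebraic selection. For large $\lambda$, a semialgebraic function of $\lambda$ is $C^1$ and monotone, and it is either zero or asymptotic to a nonzero multiple of a rational power of $\lambda$. Bézout's inequality [19] is used in the following form: the common complex zero set of polynomials of degrees at most $\delta_j\ge1$ has at most $\prod\delta_j$ irreducible components.

In the next two lemmas $\theta\in R^k$, and *degree* means total degree in the variables $\cos\theta_j,\sin\theta_j$. The degree in $\lambda$ is unrestricted.

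LEMMA 3.1. *Let $P$ and $Q>0$ be real polynomials in $\lambda,\cos\theta_j,\sin\theta_j$ of degree at most $\delta\ge1$, and let $\mu(\lambda)=\max_\theta P/Q$. Then either $\mu(\lambda)=0$ for large $\lambda$, or $|\mu(\lambda)|\sim c\lambda^\alpha$, where $\alpha$ is rational with denominator at most $(4\delta)^k$.*

*Proof.* Write $a_j=\cos\theta_j$, $b_j=\sin\theta_j$ and $\partial_j=a_j\,\partial/\partial b_j-b_j\,\partial/\partial a_j$. For complex $\lambda$, define $V_\lambda\subset\mathbb C^{2k}$ by

$$a_j^2+b_j^2=1,\qquad Q\,\partial_jP-P\,\partial_jQ=0\qquad(1\le j\le k).$$

This set has at most $2^k(2\delta)^k$ irreducible components. On the part of a component where $Q\ne0$, the function $P/Q$ has zero differential and so is constant. Let $\Sigma$ be the set of pairs $(\lambda,z)$ such that $z$ is one of these constants. Then $\Sigma$ is constructible, has at most $(4\delta)^k$ points over each $\lambda$, and contains the graph of $\mu$.

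Since $\mu$ is semialgebraic, $F(\lambda,\mu(\lambda))=0$ for large $\lambda$, where $F(\lambda,z)=\sum F_j(\lambda)z^j$ is an irreducible complex polynomial. The set $\Sigma$ contains infinitely many points of the curve $F=0$, hence all but finitely many. Therefore $F$ has degree at most $(4\delta)^k$ in $z$.

If $|\mu(\lambda)|\sim c\lambda^\alpha$, then two nonzero terms of $\sum F_j(\lambda)\mu(\lambda)^j$ have the same order of growth. Thus $(i-j)\alpha$ is an integer for some $i,j$ with $0<i-j\le(4\delta)^k$. □

From now on let $N_0=(16(k+1)^2d)^k$.

LEMMA 3.2. *Let $M(\lambda,\theta)$ be Hermitian and block diagonal, with blocks of size at most $d$ and entries which are polynomials of degree at most one. Let $R=(M+\mathrm iI)^{-1}$. There is a constant $K$ with the following property. For every sufficiently large $\lambda_1$ and every $\theta^1\in R^k$, there is a continuous path $\theta(\lambda)$ with $\theta(\lambda_1)=\theta^1$ and*

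$$\|R(\lambda,\theta(\lambda))-R(\lambda_1,\theta^1)\|\le K\lambda_1^{-1/(2N_0)}\qquad\text{for all }\lambda\ge\lambda_1 .$$

*Proof.* For a set $J$ of blocks, let $M_J$ and $R_J$ be the corresponding submatrices. For $\zeta\in R^k$ define

$$q_J(\zeta)=\Big\|\partial_\lambda R_J+\sum_j\zeta_j\,\partial_jR_J\Big\|^2+|\zeta|^2,\qquad \mu_J(\lambda)=\max_\theta\min_\zeta q_J(\zeta).$$

First suppose that $J$ has at most $k+1$ members, so that $M_J$ has size $s\le(k+1)d$. The determinant $\Delta=\det(M_J+\mathrm iI)$ never vanishes and has degree at most $s$. Each derivative $\partial R_J=-R_J(\partial M_J)R_J$ is $\Delta^{-2}$ times a matrix polynomial of degree at most $2s-1$.

Let $\epsilon_j$ be the unit vectors of $R^k$, and regard $\xi_0=(\partial_\lambda R_J,0)$ and $\xi_j=(\partial_jR_J,\epsilon_j)$ as vectors in a real Euclidean space. Their inner products, multiplied by $|\Delta|^4$, are real polynomials of degree at most $4s$. The minimum of $q_J$ is the Gram determinant of $\xi_0,\dots,\xi_k$ divided by that of $\xi_1,\dots,\xi_k$, and the latter is positive. Hence Lemma 3.1 applies to $\mu_J$ with $\delta=4(k+1)^2d$, for which $(4\delta)^k=N_0$.

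For each $\lambda$ select, semialgebraically, a point $(\cos\theta,\sin\theta)$ at which the maximum defining $\mu_J$ is attained. Along this selection the curve $(R_J,\cos\theta,\sin\theta)$ is bounded and semialgebraic. Its real coordinates are eventually monotone, so its tail has finite length. Its speed is $q_J(\theta')^{1/2}\ge\mu_J^{1/2}$. Therefore $\mu_J^{1/2}$ is integrable at infinity. Unless $\mu_J$ is eventually zero, its exponent is less than $-2$ and has denominator at most $N_0$. In either case, for large $\lambda$,

$$\mu_J(\lambda)\le K\lambda^{-2-1/N_0}. \tag{3.1}$$

There are finitely many sets $J$, so one constant serves for all.

Now fix $(\lambda,\theta)$. For each single block $j$ consider the convex set $\{\zeta: q_{\{j\}}(\zeta)\le K\lambda^{-2-1/N_0}\}$. By (3.1), any $k+1$ or fewer of these sets meet. By Helly's theorem they all meet. Summing over the blocks shows that (3.1) holds, with a larger constant, when $J$ is the set of all blocks.

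For this $J$, the minimizer $\zeta(\lambda,\theta)$ of $q_J$ is unique, smooth and bounded for large $\lambda$. So the equation $\theta'=\zeta(\lambda,\theta)$, $\theta(\lambda_1)=\theta^1$, has a solution on $[\lambda_1,\infty)$. Along it $\|dR/d\lambda\|\le K\lambda^{-1-1/(2N_0)}$, and integration completes the proof. □

The second problem requires some terminology.

DEFINITION 3.1. A function $\sigma$ defined near the origin is a *Schur function of size $s$* if

$$\sigma(u)=\ell(u)-v(u)^T(I+W(u))^{-1}v(u),$$

where the scalar $\ell$, the vector $v\in R^{s-1}$ and the real symmetric matrix $W$ are linear in $u$. Associated with it are

$$M_\sigma(u)=\begin{pmatrix}\ell&v^T\\ v&I+W\end{pmatrix},\qquad \chi_\sigma(u)=\begin{pmatrix}1\\-(I+W)^{-1}v\end{pmatrix}.$$

Near the origin, $M_\sigma\succeq0$ if and only if $\sigma\ge0$, and $M_\sigma\succ0$ if and only if $\sigma>0$. Also $\chi_\sigma^TM_\sigma\chi_\sigma=\sigma$. The linear part of $\sigma$ is $\ell$ and its quadratic part is $-|v|^2$. The sum of Schur functions of sizes $s$ and $s'$ is one of size $s+s'-1$.

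The following theorem of Helton and Vinnikov [14] is needed (see also [20]). *If $F$ is a real polynomial of degree $r$ on $R^2$, $F(0)=1$, and $s\mapsto F(su)$ has only real roots for every $u\in R^2$, then $F(u)=\det(I+u_1P_1+u_2P_2)$ for some real symmetric $r\times r$ matrices $P_1,P_2$.*

LEMMA 3.3. *Let $r\ge2$ be even. There are Schur functions $a(t,y)$ and $b(t,y)$ of size $r$ which equal $y-\alpha(t)$ and $y-\beta(t)$, respectively, up to positive analytic factors. Here $\alpha$ and $\beta$ are analytic and*

$$\beta(0)=\beta'(0)=0\ne\beta''(0),\qquad \alpha(t)-\beta(t)=ct^m+O(t^{m+1}),$$

*with $c>0$ and an even integer $m\ge\max(4,r^2/2)$.*

*Proof.* Let $F_0(u)=\prod_{j=1}^{r/2}(j^2-|u|^2)$. If $F$ has degree $r$ and is close to $F_0$, then for every unit vector $u$ the polynomial $F(su)$ has $r$ simple real roots, close to $\pm1,\dots,\pm r/2$. Fix such an $F$ which is irreducible, as is possible because the irreducible polynomials are dense. Its zero set contains an analytic arc of nonzero curvature close to the unit circle.

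A polynomial of degree at most $r$ vanishes on this arc only if it is a constant multiple of $F$. So these polynomials restrict to a space of analytic functions on the arc of dimension $r(r+3)/2$. Choose a point $u_0$ of the arc at which the Wronskian of a basis is nonzero. Every order of vanishing less than $r(r+3)/2$ is then attained at $u_0$. Let $m$ be the largest even such order, so that $m\ge\max(4,r^2/2)$. Let $H$ be a polynomial attaining it, and put $\tilde F=F+\varepsilon H$ with $\varepsilon\ne0$ small.

The Helton–Vinnikov theorem applies to positive multiples of $F$ and $\tilde F$. The smallest positive root of each of $F(su_0)$ and $\tilde F(su_0)$ is $s=1$, and it is simple. Hence both representing matrices are positive semidefinite of rank $r-1$ at $u_0$. After constant congruences, both equal $\operatorname{diag}(0,1,\dots,1)$ there.

Choose orthonormal coordinates $(t,y)$ centered at $u_0$, with the $y$-axis in the direction of $\nabla F(u_0)$. The Schur complements $a$ and $b$ of the two matrices equal $F$ and $\tilde F$ up to positive analytic factors. Write their zero sets as $y=\alpha(t)$ and $y=\beta(t)$. Then $\alpha(0)=\alpha'(0)=0\ne\alpha''(0)$. Since $\tilde F(t,\alpha(t))=\varepsilon H(t,\alpha(t))$, the difference $\alpha-\beta$ vanishes to order exactly $m$. Its leading coefficient is positive for the appropriate sign of $\varepsilon$. As $m\ge4$, the assertions about $\beta$ follow. □

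Each additional variable multiplies the order of contact by $2r$.

LEMMA 3.4. *Let $k\ge2$, let $r\ge2$ be even, and write $u=(t,s_1,\dots,s_{k-2},y)\in R^k$. There are Schur functions $\tau,\sigma_0,\dots,\sigma_{k-2}$ of size at most $(k-1)r$ and an integer $\nu\ge\max(4,(2r)^k/8)$ with the following properties.*

*(a) Each function has a positive $y$-derivative at $0$, and the linear part of $\tau$ is a multiple of $y$.*

*(b) If $u\ne0$ is small and $\sigma_j(u)\ge0$ for all $j$, then $\tau(u)>0$.*

*(c) There is an analytic curve $u(t)$ with $u(0)=0$ on which every $\sigma_j$ vanishes and $\tau(u(t))=O(t^\nu)$. The derivative of $\chi_\tau(u(t))$ at $t=0$ is not a multiple of $\chi_\tau(0)$.*

*Proof.* Take $a,b,m$ from Lemma 3.3 and let $\nu=m(2r)^{k-2}$. If $k=2$, let $\tau=b$, $\sigma_0=a$ and $u(t)=(t,\alpha(t))$. Then (a), (b) and the first assertion of (c) are immediate.

Suppose that $l=k-2\ge1$. Define $q_0=0$ and $q_{j+1}(s)=s^2/(1-q_j(s))$. Then $-q_j$ is a Schur function of size $j+1$: its matrix is tridiagonal, with diagonal $(0,1,\dots,1)$ and adjacent entries $s$. The identity

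$$q_{j+1}-q_j=\frac{s^2(q_j-q_{j-1})}{(1-q_j)(1-q_{j-1})}$$

shows that $\kappa=q_r-q_{r-1}$ satisfies $\kappa(s)=s^{2r}(1+O(s^2))$. Put

$$\begin{aligned}
\tau&=b-\sum_{j=1}^{l}q_{r-1}(s_j), &\qquad \sigma_0&=\tau-\kappa(s_l),\\
\sigma_1&=\sigma_0+a-b+s_1, &\qquad \sigma_j&=\sigma_0-\kappa(s_{j-1})+s_j\quad(2\le j\le l).
\end{aligned}$$

Each of these is the sum of $a$ or $b$, a linear function, and one term $-q_{r-1}(s_i)$ or $-q_r(s_i)$ for every $i$. So each is a Schur function of size at most $r+lr$. Property (a) is clear.

If all $\sigma_j\ge0$, then $\tau=\sigma_0+\kappa(s_l)\ge0$. Suppose that equality holds. Then $\sigma_0=0$ and $s_l=0$. The inequalities $\sigma_l\ge0,\dots,\sigma_2\ge0$ give in turn $s_{l-1}=\dots=s_1=0$. Now $b=\tau=0$ and $a=\sigma_1\ge0$, so $y=\beta(t)\ge\alpha(t)$. This forces $t=y=0$ and proves (b).

The linear parts of $\sigma_0,\dots,\sigma_l$ are independent forms in $(s_1,\dots,s_l,y)$ and do not involve $t$. By the implicit function theorem their common zero set near $0$ is an analytic curve $u(t)$ with $u'(0)=(1,0,\dots,0)$. On this curve $s_j=\kappa(s_{j-1})$ for $j\ge2$. The equation $\sigma_0=0$ then gives $b=O(s_1^2)$, so $y-\beta(t)=O(s_1^2)$ and $a=O(s_1^2+t^m)$. Since $s_1=b-a$, it follows that $s_1=O(t^m)$. Hence $\tau=\kappa(s_l)=O(t^\nu)$.

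Finally, for every $k\ge2$, the function $\tau(t,0,\dots,0)=b(t,0)$ has a nonzero second derivative at $0$. So the vector $v$ belonging to $\tau$ satisfies $v(u'(0))\ne0$. The derivative of $\chi_\tau(u(t))$ at $0$ is $(0,-v(u'(0)))$, which is not a multiple of $\chi_\tau(0)=(1,0)$. □

## 4. Main Results

This section contains the lower bound and the upper bound. The simplest case of the construction can be seen directly.

EXAMPLE 4.1. Let $X\subset R^3$ be the convex hull of the circle $(\cos\theta,\sin\theta,0)$ and the tilted ellipse $(y(\theta),\sin\theta)$, with $y(\theta)$ as in Example 2.1. Let $Cx=(x_1+x_2,\ x_1-x_2)^T$ and $\varphi(x)=x_3$. By (2.1), $E$ is an arc of the circle, so $t^*=0$. On the ellipse $\varphi=\sin\theta$ and $g=O(\theta^4)$. Hence $f(\lambda)\ge c\lambda^{-1/3}$ for large $\lambda$.

THEOREM 4.1. *Let $k\ge2$ and $d\ge2(k-1)$. Let $Cx=(x_1,\dots,x_k)^T$ and $\varphi(x)=x_{k+1}$. There are a set $X\subset R^{k+1}$ of order at most $d$ and an integer*

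$$\nu\ge\max\Big(4,\ \frac18\Big(\frac d{k-1}\Big)^k\Big)$$

*with the following properties.*

*(i) The function $g$ is continuous on $X$, and $\varphi=0$ on $E$.*

*(ii) For small $t>0$ there are points $x(t)\in X$ with $\operatorname{dist}(x(t),E)\ge\varphi(x(t))\ge ct$ and $g(x(t))\le Kt^\nu$.*

*(iii) For all large $\lambda$, $f(\lambda)-t^*\ge c\lambda^{-1/(\nu-1)}$.*

*Proof.* Let $r$ be the largest even integer with $(k-1)r\le d$. Then $2r\ge d/(k-1)$. Apply Lemma 3.4, and write $u=(z,y)$ with $z\in R^{k-1}$.

Choose $\eta>0$ so small that, on $\{|z|\le\eta,\ |y|\le\eta\}$, all the matrices $I+W$ are positive definite, property (b) holds, and $\tau$ and the $\sigma_j$ have positive $y$-derivatives. Then choose $0<\gamma<\eta$ so that

$$\tau(u)>0\ \text{ and all }\ \sigma_j(u)>0\qquad\text{whenever } |z|\le\gamma,\ \ \eta/2\le y\le\eta. \tag{4.1}$$

Form the block diagonal matrix

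$$M(u)=M_\tau(u)\oplus M_{\sigma_0}(u)\oplus\dots\oplus M_{\sigma_{k-2}}(u)\oplus\begin{pmatrix}\gamma&z^T\\ z&\gamma I\end{pmatrix}.$$

All blocks have size at most $d$. The last block, together with the upper left entry of the first, shows that

$$M(u)\succeq0\quad\text{implies}\quad |z|\le\gamma\ \text{ and }\ y\ge0. \tag{4.2}$$

At $o=(0,\eta)$ the matrix $M$ is positive definite. Let $S=M(o)^{1/2}$ and $\hat M(u)=S^{-1}M(u)S^{-1}$. Let $z^1,\dots,z^k$ be the vertices of a simplex in $R^{k-1}$ containing the ball $|z|\le2\gamma$. The vectors $u^i=(z^i,-\eta)$ form a basis of $R^k$. Define $A_i=I-\hat M(o+u^i)$. Since $\hat M$ is affine and $\hat M(o)=I$,

$$\hat M\Big(o+\sum_i p_iu^i\Big)=I-A(p). \tag{4.3}$$

Extend $\chi_\tau(u(t))$ by zeros outside the first block, multiply it by $S$, and normalize it to a unit vector $\xi(t)$. By Lemma 3.4(c), $\xi'(0)\ne0$, and of course $\xi'(0)\perp\xi(0)$. Let $B=\xi(0)\xi'(0)^T+\xi'(0)\xi(0)^T$. With $\mathcal D$ having the block pattern of $M$, define

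$$\Pi\rho=(\operatorname{tr}A_1\rho,\dots,\operatorname{tr}A_k\rho,\operatorname{tr}B\rho),\qquad X=\Pi(\mathcal D).$$

To prove (i), let $x=\Pi\rho$ be a point for which no $w\in X$ has $Cw>Cx$. By separation, $x$ maximizes $p^TC$ on $X$ for some $p\ge0$ with $e^Tp=1$. Consider the ray

$$o+s\sum p_iu^i=\Big(s\sum p_iz^i,\ (1-s)\eta\Big),\qquad s\ge0 .$$

By (4.2) and (4.3), $h(p)\ge1$, and the ray leaves the set $\{M\succeq0\}$ at $s=1/h(p)$. The exit point $\bar u=(\bar z,\bar y)$ satisfies $|\bar z|\le\gamma$ and $0\le\bar y\le\eta$. The maximizers of $\operatorname{tr}A(p)\rho$ are exactly the matrices of $\mathcal D$ whose range lies in $\ker\hat M(\bar u)$.

By Lemma 3.4(b), the first block of $\hat M(\bar u)$ is nonsingular unless $\bar u=0$. In that case its kernel is spanned by $\xi(0)$. So the first block of $\rho$ is a multiple of $\xi(0)\xi(0)^T$, and $\varphi(x)=\operatorname{tr}B\rho=0$. In particular, $\varphi=0$ on $E$.

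The point $x$ is in fact efficient. This is clear if $p>0$. If some $p_i=0$, then $|\sum p_iz^i|\ge2\gamma$, so the exit occurs at $s\le1/2$ and $\bar y\ge\eta/2$. By (4.1) only the last block of $M(\bar u)$ is singular, and its kernel is one-dimensional. Hence $x$ is the unique maximizer of $p^TC$, and again it is efficient. Thus every point of $X$ is either efficient or can be improved strictly in all criteria. In both cases $g$ is continuous there, which proves (i).

For (ii), let $x(t)=\Pi(\xi(t)\xi(t)^T)$. Then

$$\varphi(x(t))=\xi(t)^TB\,\xi(t)=2|\xi'(0)|^2\,t+O(t^2),$$

and $\operatorname{dist}(x(t),E)\ge\varphi(x(t))$ by (i). Write $u(t)=o+\sum p_i(t)u^i$. The vector $p(0)$ consists of the barycentric coordinates of $0$ in the simplex, so $p(t)\ge ce$ for small $t$. Since $M(u(t))\succeq0$, equation (4.3) gives $h(p(t))\le1$. Therefore

$$h(p(t))-\xi(t)^TA(p(t))\,\xi(t)\le\xi(t)^T\hat M(u(t))\,\xi(t)\le K\tau(u(t))=O(t^\nu).$$

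Applying (2.2) with the weight $p(t)/c$ proves (ii).

Finally, $t^*=0$ and $f(\lambda)\ge ct-K\lambda t^\nu$. Taking $t=(c/(2K\lambda))^{1/(\nu-1)}$ proves (iii). □

*Remark 4.1.* The construction uses $k+1$ blocks, so $X$ is also a single joint numerical range of real symmetric matrices of size at most $(k+1)d$. Only one variable lies outside the span of the criteria. Without that variable the penalty would be exact for every linear $\varphi$, by [3, Theorem 4.3].

The next theorem shows that, for fixed $k$, these examples have the largest possible order.

THEOREM 4.2. *Let $X\subset R^n$ have order at most $d$, let $C$ have $k$ rows, and let $N=4(16(k+1)^2d)^k$. Then there is a constant $K$ such that*

$$\operatorname{dist}(x,Z)\le Kg(x)^{1/N}\qquad\text{for all }x\in X.$$

*If $E$ is closed, then $Z$ may be replaced by $E$.*

*Proof.* Use the notation of Remark 2.1, and let

$$\omega(\lambda)=\sup\{\operatorname{dist}(x,Z):\ x\in X,\ g(x)\le\lambda^{-2}\}.$$

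Since $X$ is bounded and $N=4N_0$, it suffices to show that $\omega(\lambda)=O(\lambda^{-1/(2N_0)})$.

By (2.2), for each $\lambda\ge1$ there are $\rho\in\mathcal D$ and $p\ge e$ with

$$\operatorname{dist}(\Pi\rho,Z)\ge\omega(\lambda)/2,\qquad h(p)-\operatorname{tr}A(p)\rho\le2\lambda^{-2}. \tag{4.4}$$

Dividing $p$ by its smallest entry preserves (4.4), so that entry may be taken to be 1. All the objects involved are semialgebraic, so $\rho(\lambda)$ and $p(\lambda)$ may be chosen semialgebraically. After renumbering the criteria, $p_k(\lambda)=1$ for large $\lambda$. There is also a positive integer $T$ such that $\lambda p_j(\lambda)\le\lambda^T$ and $\lambda|h(p(\lambda))|\le\lambda^T$ for large $\lambda$. Define

$$\pi_j(\lambda,\theta)=\lambda+\lambda^T(1+\cos\theta_j)\quad(j<k),\qquad \pi_k(\lambda,\theta)=\lambda,$$

$$M(\lambda,\theta)=\lambda^T\cos\theta_k\,I-A(\pi(\lambda,\theta)).$$

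Note that $\pi\ge\lambda e$ for all $\theta$.

Fix a large $\lambda_1$ and write $\rho=\rho(\lambda_1)$ and $p=p(\lambda_1)$. By the choice of $T$ there is a $\theta^1$ such that $M_1=M(\lambda_1,\theta^1)$ equals $\lambda_1(h(p)I-A(p))$. Thus

$$M_1\succeq0,\qquad \operatorname{tr}M_1\rho\le2/\lambda_1 .$$

Follow the path of Lemma 3.2 from $(\lambda_1,\theta^1)$. Along it $R=U-\mathrm iV$, where $U=M(I+M^2)^{-1}$ and $V=(I+M^2)^{-1}$ are Hermitian. Hence $U$ and $V$ stay within $\eta=K\lambda_1^{-1/(2N_0)}$ of their initial values $U_1$ and $V_1$. Put $\eta'=\eta+(2/\lambda_1)^{1/2}$, and let $\lambda_1$ be so large that $\eta'<1/2$.

Since $U_1\succeq0$, the matrix $U$ never has the eigenvalue $-1/2$. So $M$ never has the eigenvalue $-1$. By continuity, $M\succ-I$ along the whole path. That is,

$$h(\pi)\le\lambda^T\cos\theta_k+1. \tag{4.5}$$

Let $Y=\rho^{1/2}$, so that $\|Y\|=1$. The inequality $\mu^4/(1+\mu^2)^2\le\mu$ for $\mu\ge0$ gives $\|Y-V_1Y\|^2\le\operatorname{tr}M_1\rho$. Consequently $\|VY-Y\|\le\eta'$. Put

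$$Y'=VY/\|VY\|,\qquad \rho'=Y'Y'^*\in\mathcal D .$$

Then $\|Y'-Y\|\le2\eta'$ and $\|\rho'-\rho\|\le4\eta'$. Since $VMV\preceq I/2$ and $\|VY\|\ge1/2$, it also follows that $\operatorname{tr}M\rho'\le2$. That is,

$$\operatorname{tr}A(\pi)\rho'\ge\lambda^T\cos\theta_k-2. \tag{4.6}$$

Now (4.5), (4.6) and (2.2), with the weight $\pi/\lambda\ge e$, give $g(\Pi\rho')\le3/\lambda$. Let $\lambda\to\infty$ with $\lambda_1$ fixed. A cluster point of $\Pi\rho'$ belongs to $Z$ and lies within $4\|\Pi\|\eta'$ of $\Pi\rho$. By (4.4),

$$\omega(\lambda_1)\le8\|\Pi\|\eta'=O(\lambda_1^{-1/(2N_0)}).$$

The last assertion follows from Proposition 2.2. □

COROLLARY 4.1. *Under the hypotheses of Theorem 4.2, let $\varphi$ be Lipschitz on $X$. Then*

$$0\le f(\lambda)-\max_Z\varphi\le K\lambda^{-1/(N-1)}\qquad\text{for all }\lambda>0.$$

*If $E$ is closed, and in particular if $k\le2$ or $g$ is continuous on $X$, then $\max_Z\varphi=t^*$.*

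*Proof.* By Theorem 4.2, $\varphi(x)-\lambda g(x)\le\max_Z\varphi+Ks-\lambda s^N$, where $s=g(x)^{1/N}$. The expression $Ks-\lambda s^N$ is positive only if $s<(K/\lambda)^{1/(N-1)}$, which gives the upper bound. The remaining assertions are in Proposition 2.2. □

*Remark 4.2.* The growth with $d$ requires at least two criteria. If $k=1$, let $P$ be the projection onto the top eigenspace of $A_1$. Then $g(\Pi\rho)\ge c\|Y-PY\|^2$, where $Y=\rho^{1/2}$. Normalizing $PY$ as in the proof above gives $\operatorname{dist}(x,E)\le Kg(x)^{1/2}$. So for Lipschitz $\varphi$ the error is $O(1/\lambda)$ for every $d$. In particular, each weighted sum problem in the examples of Theorem 4.1 has quadratic growth away from its own solution set.

## 5. Numerical Consequences

In this section the results are restated as limits on the choice of penalty. The numbers $\nu$ and $N$ are those of Theorems 4.1 and 4.2.

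*Remark 5.1.* The procedure of [3, Remark 4.4] increases $\lambda$, and at each stage $f(\lambda)$ is an upper bound for $t^*$. Suppose that $X$ has order at most $d$, $E$ is closed and $\varphi$ is Lipschitz. Then accuracy $\varepsilon$ is reached with $\lambda=O(\varepsilon^{-(N-1)})$. The examples require $\lambda\ge c\,\varepsilon^{-(\nu-1)}$. For two criteria and $10\times10$ matrices, the proof of Lemma 3.3 already gives $\nu=64$.

Exactness can be restored by taking a root of $g$. For $0<\alpha\le1$ consider

$$(P\lambda,\alpha)\qquad \max\ \varphi(x)-\lambda g(x)^\alpha\quad\text{subject to}\quad x\in X.$$

Since $g^\alpha$ is concave, this is still the maximization of a convex function when $\varphi$ is convex.

THEOREM 5.1. *(i) Let $X$ have order at most $d$, let $E$ be closed and let $\varphi$ be Lipschitz. If $\alpha\le1/N$, then $(P\lambda,\alpha)$ and $(P)$ have the same optimal solutions for all large $\lambda$.*

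*(ii) For the problems of Theorem 4.1, if $\alpha>1/\nu$ and $\lambda>0$, then no optimal solution of $(P\lambda,\alpha)$ is efficient.*

*Proof.* In (i), Theorem 4.2 and the boundedness of $g$ give $\varphi(x)\le t^*+Kg(x)^\alpha$. For $\lambda>K$ the penalized objective is therefore less than $t^*$ outside $E$, while on the compact set $E$ it equals $\varphi$.

In (ii), the penalized objective vanishes on $E$. At $x(t)$ it is at least $ct-\lambda K^\alpha t^{\alpha\nu}$, which is positive for small $t>0$. □

*Remark 5.2.* The lower bounds are not peculiar to Benson's function. Let $\psi$ be any Lipschitz function of the outcomes which vanishes on $CE$. If $w$ is a maximizer in (1.1), then $\psi(Cx)\le K|Cw-Cx|\le Kg(x)$. Hence Theorem 4.1(iii) remains true when $g(x)$ is replaced by $\psi(Cx)$.

*Remark 5.3.* For fixed $k\ge2$, the bounds on $\nu$ and $N$ agree up to a factor independent of $d$. That factor is $k^{O(k)}$, and its best value is not determined here. The constants $c$ and $K$ have not been estimated.

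## References

1. Philip, J. (1972), Algorithms for the Vector Maximization Problem, *Mathematical Programming* **2**, 207–229.
2. Benson, H. P. (1984), Optimization over the Efficient Set, *Journal of Mathematical Analysis and Applications* **98**, 562–580.
3. Dauer, J. P. and Fosnaugh, T. A. (1995), Optimization over the Efficient Set, *Journal of Global Optimization* **7**, 261–277.
4. Le Thi, H. A., Pham Dinh, T., and Huynh, V. N. (2012), Exact Penalty and Error Bounds in DC Programming, *Journal of Global Optimization* **52**, 509–535.
5. Tanabe, H., Fukuda, E. H., and Yamashita, N. (2020), New Merit Functions for Multiobjective Optimization and Their Properties, arXiv:2010.09333.
6. Chen, L., Xiao, Q., Fukuda, E. H., Chen, X., Yuan, K., and Chen, T. (2025), Efficient First-Order Optimization on the Pareto Set for Multi-Objective Learning under Preference Guidance, arXiv:2504.02854.
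7. Basu, S. and Mohammad-Nezhad, A. (2022), Improved Effective Łojasiewicz Inequality and Applications, arXiv:2211.10034.
8. Dinh, S. T. and Pham, T. S. (2015), Łojasiewicz-Type Inequalities with Explicit Exponents for the Largest Eigenvalue Function of Real Symmetric Polynomial Matrices, arXiv:1501.01419.
9. Sturm, J. F. (2000), Error Bounds for Linear Matrix Inequalities, *SIAM Journal on Optimization* **10**, 1228–1248.
10. Corey, D., Johnson, C. R., Kirk, R., Lins, B., and Spitkovsky, I. (2013), Continuity Properties of Vectors Realizing Points in the Classical Field of Values, arXiv:1307.5033.
11. Leake, T., Lins, B., and Spitkovsky, I. M. (2014), Inverse Continuity on the Boundary of the Numerical Range, *Linear and Multilinear Algebra* **62**, 1335–1345.
12. D'Acunto, D. and Kurdyka, K. (2005), Explicit Bounds for the Łojasiewicz Exponent in the Gradient Inequality for Polynomials, *Annales Polonici Mathematici* **87**, 51–61.
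13. Daniilidis, A. and Drusvyatskiy, D. (2017), Sweeping by a Tame Process, *Annales de l'Institut Fourier* **67**, 2201–2223.
14. Helton, J. W. and Vinnikov, V. (2007), Linear Matrix Inequality Representation of Sets, *Communications on Pure and Applied Mathematics* **60**, 654–674.
15. Sion, M. (1958), On General Minimax Theorems, *Pacific Journal of Mathematics* **8**, 171–176.
16. Arrow, K. J., Barankin, E. W., and Blackwell, D. (1953), Admissible Points of Convex Sets, in *Contributions to the Theory of Games*, Vol. II, Princeton University Press, Princeton, pp. 87–91.
17. Bochnak, J., Coste, M., and Roy, M.-F. (1998), *Real Algebraic Geometry*, Springer-Verlag, Berlin.
18. van den Dries, L. (1998), *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge.
19. Heintz, J. (1983), Definability and Fast Quantifier Elimination in Algebraically Closed Fields, *Theoretical Computer Science* **24**, 239–277.
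20. Lewis, A. S., Parrilo, P. A., and Ramana, M. V. (2005), The Lax Conjecture Is True, *Proceedings of the American Mathematical Society* **133**, 2495–2499.
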